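# How Much Node Similarity Survives Robust Training: Sharp Limits for Robust Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Yang and Zhang analyze federated meta-learning (FedML) for edge nodes whose gradients and Hessians differ by at most $\delta$. They also propose a Wasserstein-robust variant with penalty $\lambda$. We determine how far their similarity-based guarantees extend to this variant for logistic regression. Even when all nodes have the same clean loss, Robust FedML with several local updates has a worst-case error floor of order $\lambda^{-4}$, and no initialization improves on the worst-case order of the robust adaptation gap achieved by ordinary training. We then require similarity within each class. The worst-case dissimilarity of the robust gradients becomes $\Theta(\delta^{\gamma}\log^{-\gamma-3/2}(1/\delta))$ when an explicit exponent $\gamma$ is below one, and $O(\delta)$ otherwise. For every $\lambda$, the exponent is below one on part of the domain where similarity is assumed. In that regime we also find the error floor and the adaptation gap up to constant factors.

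## I. Introduction

An edge node with little data can benefit from other nodes only if their tasks resemble its own. Lin, Yang and Zhang [1] quantify this through bounds on the differences between local gradients and between local Hessians. If both bounds equal $\delta$, they bound the differences between local meta-gradients by $O(\delta)$ [1, Theorem 1]. They deduce that multiple local updates cost FedML an error of $O(\delta)$ [1, Theorem 2].

The same paper introduces Robust FedML, in which each node adds a Wasserstein-robust surrogate to its loss, and shows that the robust objective has a unique minimizer [1, Theorem 4]. However, local updates and transfer to a target node depend on the similarity of the *robust* losses, while the assumption concerns the *clean* losses. This leaves a question open: *"If edge nodes are similar on clean data, how similar do they remain once each trains against its own adversary?"*

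Two models are named in [1] as examples for its assumptions. For the squared SVM, similarity is inherited up to a constant factor. For logistic regression, whose multinomial version is used in the robust experiments of [1], it is not. Our contributions are as follows.

- We construct two logistic-regression nodes with identical clean losses on which Robust FedML does not converge to the optimum. We find the worst-case order in $\lambda$ of its error floor and of the adaptation gap at the target (Theorem 1).

- We impose similarity on each class separately, for all models with weight norm at most $W$. At weight norm $r<W$, the robust dissimilarity is governed by the exponent
$$
\gamma=\frac Wr\,\Gamma\!\Big(\frac{r^2}{4\lambda}\Big),\qquad \Gamma(\tau)=\frac2\pi\Big(\arccos\sqrt\tau-\sqrt{\tau(1-\tau)}\Big).\tag{1}
$$
A bound linear in $\delta$ holds if and only if $\gamma\ge1$. For $\gamma<1$ our upper and lower bounds match, including the logarithmic factor (Theorem 2).

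- For $\gamma<1$ we derive the exact order of the error floor and of the adaptation gap (Theorems 3 and 4). The lower bounds on adaptation hold for every initialization, however it is computed.

The worst-case orders are summarized below, with $\Lambda=\log(1/\delta)$.

| Similarity of clean losses | Robust gradient dissimilarity | Error floor | Adaptation gap |
|---|---|---|---|
| Identical losses, $\lambda\to\infty$ | $\Theta(\lambda^{-1})$ | $\Theta(\lambda^{-4})$ | $\Theta(\lambda^{-2})$ |
| Class-wise, $\gamma<1$ | $\Theta(\delta^\gamma\Lambda^{-\gamma-3/2})$ | $\Theta(\delta^{4\gamma}\Lambda^{-4\gamma-4})$ | $\Theta(\delta^{2\gamma}\Lambda^{-2\gamma-3})$ |
| Class-wise, $\gamma\ge1$ | $O(\delta)$ | $O(\delta^4)$ | $O(\delta^2)$ |

## II. Related Work

FedML is a federated form of MAML [2], whose objective is strongly convex for strongly convex tasks and small adaptation rates [3]. Like [1], Fallah et al. [4] derive the similarity of meta-gradients from that of gradients and Hessians. Neither derivation covers a robust surrogate.

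The smoothness of the surrogate for large penalties is due to Sinha et al. [5]. Federated algorithms for penalized Wasserstein objectives are developed by Nguyen et al. [6] and, recently, by Liu et al. [7]. Closest to our question, Zhu et al. [8] conjecture that adversarial training exacerbates client heterogeneity and support this experimentally. Their convergence bound measures heterogeneity through the adversarial losses themselves. We know of no earlier sharp bound on robust dissimilarity in terms of clean dissimilarity.

Several of our ingredients are known. The bias of local updates is driven by a product of gradient and Hessian heterogeneity [9], [10], and Lemma 2 adapts this expansion to the robust meta-objective. See [11] for recent rates under second-order heterogeneity. Theorem 1 uses the fact that the logistic loss depends on the labels only through one mean vector, which is studied by Patrini et al. [12]. Theorem 2 uses a frequency cutoff and an oscillating hard instance, as is standard in deconvolution [13]. The function $\Gamma$ is also classical: $\frac\pi2\Gamma(\tau)$ is the distance from the real axis to the limiting Lee–Yang zeros of the Curie–Weiss model at inverse temperature $\tau$ [14, Remark 2.8]. It appears because the adversary's optimality condition is the Curie–Weiss mean-field equation. We prove what we need from these ideas directly.

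## III. Robust Federated Meta-Learning with the Logistic Loss

### A. Problem Formulation

There is a finite set $\mathcal S$ of source nodes with weights $\omega_i$ summing to one, and a target node $t$. Node $i$ has a data distribution $P_i$ on $\mathbb R^d\times\{\pm1\}$, for example the empirical distribution of its dataset. A bar denotes the weighted average over the sources, as in $\bar P=\sum_{i\in\mathcal S}\omega_iP_i$.

Write $\theta=(w,b)\in\mathbb R^d\times\mathbb R$, $z=-y(x,1)$ and $\psi(u)=\log(1+e^u)$. The loss and its robust surrogate are
$$
l(\theta,(x,y))=\psi(\theta\cdot z)+\frac\mu2\|\theta\|^2,\qquad
l_\lambda(\theta,(x,y))=\sup_{x'}\Big\{l(\theta,(x',y))-\frac\lambda2\|x'-x\|^2\Big\},
$$
where $\mu>0$. Put $L_i=\mathbb E_{P_i}l$, $R_i=\mathbb E_{P_i}l_\lambda$ and $F_i=L_i+R_i$. A node adapts by one clean gradient step, and the robust meta-objective of [1] is $\tilde G$, where
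$$
\phi_i(\theta)=\theta-\alpha\nabla L_i(\theta),\qquad \tilde G_i=F_i\circ\phi_i,\qquad \tilde G=\sum_{i\in\mathcal S}\omega_i\tilde G_i .
$$
As in the analysis of [1], the same local distribution is used for adaptation and evaluation.

**Lemma 1.** *Each $F_i$ is $2\mu$-strongly convex, and $l\le l_\lambda\le l+\|w\|^2/(2\lambda)$. Suppose $s=\|w\|^2/\lambda<4$. Let $v$ be the unique solution of $v=u+s\psi'(v)$, and define $p(u,s)=\psi'(v)$. Then*
$$
p_u=\frac{\psi''(v)}{1-s\psi''(v)},\qquad p_s=p\,p_u .
$$
*With $p=p(\theta\cdot z,s)$, $\hat w=(w,0)$, and $\Pi$ the projection onto the $w$-coordinates,*
$$
\nabla l_\lambda=\mu\theta+pz+\frac{p^2}\lambda\hat w,\qquad
\nabla^2l_\lambda=\mu I+p_u\Big(z+\frac{2p}\lambda\hat w\Big)\Big(z+\frac{2p}\lambda\hat w\Big)^{\!\top}+\frac{p^2}\lambda\Pi.\tag{2}
$$

The condition $s<4$ is the usual requirement $\lambda>H_{xx}$ of [1], [5], since the loss is $\|w\|^2/4$-smooth in $x$.

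### B. Robust FedML

We give the algorithm exact gradients and exact adversarial examples, in place of the finite adversarial pool of [1, Algorithm 2]. Each round has two steps.

- **Local Update:** Starting from the global model, each source takes $T_0$ gradient steps of size $\beta$ on $\tilde G_i$.
- **Global Aggregation:** The platform averages the results with weights $\omega_i$.

If the global models converge to $\theta^\infty$, the *error floor* is $\mathcal E=\tilde G(\theta^\infty)-\min\tilde G$. The *adaptation gap* of an initialization $\theta$ is
$$
\mathcal A_t(\theta)=F_t(\phi_t(\theta))-\min F_t .
$$

## IV. Performance Analysis

This section addresses two questions. (1) How does robust dissimilarity determine the error floor and the adaptation gap? (2) Does the similarity assumption of [1] control it?

### A. Convergence and Fast Adaptation

Fix $0<r<W$ and $\lambda>r^2/4$. The following assumptions apply to all $i\in\mathcal S\cup\{t\}$.

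**Assumption 1.** $\mathbb E_{P_i}\|x\|^4\le M$, and the minimizer $\phi^\circ$ of $\bar F$ has weight norm at most $r$.

**Assumption 2.** For all $\theta=(w,b)$ with $\|w\|\le W$,
$$
\|\nabla L_i(\theta)-\nabla\bar L(\theta)\|\le\delta,\qquad \|\nabla^2L_i(\theta)-\nabla^2\bar L(\theta)\|\le\delta .
$$

Assumption 2 is [1, Assumption 4] for models with bounded weights. Some restriction of the domain is implicit in [1], because a strongly convex function cannot have a bounded gradient on the whole space.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ may depend on $r,W,\lambda,\mu,M,\beta,T_0$. They do not depend on $\delta$, $d$, $\alpha$, the number of nodes or their weights. In Lemma 2 and Theorem 1 they are also uniform over $\lambda\ge r^2$.

The relevant dissimilarities are
$$
g=\max_i\|\nabla(F_i-\bar F)(\phi^\circ)\|,\qquad h=\max_i\|\nabla^2(F_i-\bar F)(\phi^\circ)\|,\qquad \varepsilon=g+\delta .
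$$
All our examples are *mirror pairs*. These have $d=2$ and two equally weighted sources $P_+$ and $P_-$, which are exchanged by $x_2\mapsto-x_2$. The target has one of these two distributions. For a mirror pair, put $h_\times=|\partial_b\partial_{w_2}F_+(\phi^\circ)|$.

**Lemma 2.** *There are $\alpha_0,H,a,\varepsilon_0>0$, independent of $\beta$ and $T_0$, with the following property. Suppose Assumptions 1–2 hold, $0\le\alpha\le\alpha_0$, $0<\beta\le1/H$, $T_0\ge2$ and $\varepsilon\le\varepsilon_0$. Then $\tilde G$ has a unique minimizer $\theta^\star$. From every start within distance $a$ of $\theta^\star$, Robust FedML converges linearly to the same point $\theta^\infty$. Moreover:*

*(i) $\sqrt{\mathcal E}\le C\varepsilon(h+\varepsilon)$ and $\mathcal A_t(\theta^\infty)\le C\varepsilon^2$.*

*(ii) For a mirror pair, $\|\nabla\tilde G_\pm(\theta^\star)-\nabla\tilde G(\theta^\star)\|\ge g/2-C\delta$ and*
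$$
\sqrt{\mathcal E}\ge c\,g\,h_\times-C(\delta h+\varepsilon^2+\varepsilon h^2).
$$

*(iii) For a mirror pair with $\delta\le g/(8H)$, every $\theta\in\mathbb R^3$ has $\mathcal A_t(\theta)\ge cg^2$ for one of the two targets.*

From now on $\alpha$, $\beta$, $T_0$ and the start are as in Lemma 2. In particular, our lower bounds on $\mathcal E$ hold even if the algorithm starts at the optimum.

The next lemma places the optimum of a mirror pair at a prescribed point.

**Lemma 3.** *Let $\mu\le\psi'(-4)/(2r^2)$, and let $Q$ be a distribution on $\mathbb R^2\times\{\pm1\}$ with $\mathbb E_Q\|x\|^4\le M_1$. There is a distribution $Q_0$ supported on $\{x_2=0\}$ such that the mirror pair with*
$$
P_+=qQ+(1-q)Q_0
$$
*has $\phi^\circ=(r,0,0)$. The weight $q>0$ and a bound on $\mathbb E_{P_+}\|x\|^4$ depend only on $r,\mu,M_1$. If $Q$ is the empirical distribution of a finite dataset, so is $P_+$.*

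In all lower bounds we take $\mu\le\psi'(-4)/(2r^2)$ and $M$ large enough in terms of $r$ and $\mu$. An optimum of norm $r$ requires $\mu=O(r^{-2})$ in any case.

### B. Nodes with Identical Clean Losses

**Theorem 1.** *Let $\lambda$ be sufficiently large.*

*(i) Under Assumptions 1–2 with $\delta=0$,*
$$
g,h\le C\lambda^{-1},\qquad \mathcal E\le C\lambda^{-4},\qquad \mathcal A_t(\theta^\infty)\le C\lambda^{-2}.
$$
*The minimizer of the clean loss $\bar L$ also has adaptation gap at most $C\lambda^{-2}$.*

*(ii) There is a mirror pair of finite datasets, satisfying Assumption 1 and with inputs bounded independently of $\lambda$, such that $L_+=L_-$ on all of $\mathbb R^3$ and*
$$
g\ge c\lambda^{-1},\qquad \mathcal E\ge c\lambda^{-4},\qquad \inf_\theta\max_{P_t\in\{P_+,P_-\}}\mathcal A_t(\theta)\ge c\lambda^{-2}.
$$

On this pair, ordinary FedML has no error floor for any $T_0$. Restrict the parameters to a fixed bounded convex set, and the inputs to a fixed ball containing all worst-case perturbations. The pair then satisfies Assumptions 1–7 of [1] with constants independent of $\lambda$, so it meets the conditions of [1, Theorem 4] for small $\alpha$ and large $\lambda$. Those conditions therefore give no robust version of [1, Theorems 1 and 2].

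### C. Other Losses

For general losses the clean losses say nothing about the robust ones. For the squared SVM they determine them.

**Proposition 1.** *(i) Let $E_0,\dots,E_n$ satisfy Assumptions 1–3 of [1] on a bounded convex set, and let $\lambda>0$. There are a loss and $n$ datasets that satisfy Assumptions 1–7 of [1] on that set, as well as the condition on $\lambda$ in [1, Theorem 4], with $L_i=E_0$ and $R_i=E_i+\mathrm{const}$ for every $i$.*

*(ii) If $\psi(u)$ is replaced by $\frac12(1+u)_+^2$, Assumption 2 makes the gradient and Hessian of $R_i-\bar R$ of size $O(\delta)$ on every bounded subset of $\{\|w\|^2\le\min(W^2,\lambda/2)\}$.*

## V. Robust FedML under Class-Wise Similarity

The nodes in Theorem 1 differ in their labels, in a way that the clean logistic loss cannot detect. The natural repair is to compare the nodes one class at a time. Let $L_i^{y}(\theta)=\mathbb E_{P_i}[\mathbf 1\{\text{label}=y\}\,\psi(\theta\cdot z)]$.

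**Assumption 3.** For $y=\pm1$ and $i\in\mathcal S\cup\{t\}$, the gradient and Hessian of $L_i^y-\bar L^y$ have norm at most $\delta/2$ whenever $\|w\|\le W$.

Assumption 3 implies Assumption 2. The two coincide up to a factor of two when the nodes share the data of one class, as they do in our example below.

### A. Dissimilarity of the Robust Losses

Put $k=W/r$ and $\Gamma_r=\Gamma(r^2/(4\lambda))$, so that $\gamma=k\Gamma_r$. Define
$$
m(\delta)=\delta^\gamma\Lambda^{-\gamma-3/2},\qquad \Lambda=\log(1/\delta).
$$
Our Fourier convention is $\hat f(\xi)=\int f(u)e^{\mathrm i\xi u}du$.

**Lemma 4.** *For $0\le s\le r^2/\lambda$ and $j\in\{0,1,2\}$, let $f_j(u)=p(u-s/2,s)^{j+1}/(j+1)$, and let $K_j$ be the Fourier transform of $f_j'$. Uniformly in $s$,*
$$
|K_j(\xi)|+|K_j'(\xi)|\le C(1+|\xi|)^{-1/2}e^{-\pi\Gamma_r|\xi|}.
$$
*The function $f_0-\frac12$ is odd, so $K_0$ is real and even. For $s=r^2/\lambda$ there is $\xi_0$ such that $K_0(\xi)\ge c\,\xi^{-1/2}e^{-\pi\Gamma_r\xi}$ for all $\xi\ge\xi_0$.*

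Lemma 4 explains the exponent. Suppose two nodes differ by an oscillation of frequency $N$ in the margin $\theta\cdot z$. Every clean loss in the domain damps this oscillation by roughly $e^{-\pi N/k}$ or more. The robust loss damps it only by roughly $e^{-\pi\Gamma_rN}$, which is the $\gamma$-th power of the first factor.

**Theorem 2.** *Let $\delta>0$ be sufficiently small.*

*(i) Suppose Assumptions 1 and 3 hold and $\|w\|\le r$. If $\gamma<1$, then*
$$
\|\nabla(R_i-\bar R)(\theta)\|\le C\,m(\delta),\qquad \|\nabla^2(R_i-\bar R)(\theta)\|\le C\Lambda\, m(\delta).
$$
*If $\gamma\ge1$, both quantities are at most $C\delta$.*

*(ii) If $\gamma<1$, there is a mirror pair of finite datasets satisfying Assumptions 1 and 3, with $\phi^\circ=(r,0,0)$ and*
$$
|\partial_{w_2}(R_+-\bar R)(\phi^\circ)|\ge c\,m(\delta),\qquad |\partial_b\partial_{w_2}(R_+-\bar R)(\phi^\circ)|\ge c\Lambda\,m(\delta).
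$$

The function $\Gamma$ decreases from $1$ to $0$ on $[0,1]$. Its values at $0.01$, $0.1$, $0.25$ and $0.5$ are about $0.87$, $0.60$, $0.39$ and $0.18$. A linear bound at weight norm $r$ requires similarity up to weight norm $r/\Gamma_r>r$. Hence no choice of $\lambda$ gives a linear bound on the whole domain where similarity is assumed. By Lemma 2(ii), the pair in Theorem 2 also has meta-gradient dissimilarity at least $c\,m(\delta)$.

### B. Convergence Analysis

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $\delta$ is sufficiently small. If $\gamma\ge1$, then $\mathcal E\le C\delta^4$. If $\gamma<1$, then*
$$
\mathcal E\le C\,\delta^{4\gamma}\Lambda^{-4\gamma-4},
$$
*and the pair in Theorem 2 attains this bound up to a constant factor.*

For example, $\lambda=r^2/2$ and $W=1.1r$ give $4\gamma\approx0.8$. The error floor then exceeds the order $O(\delta)$ of [1, Theorem 2], even under the stronger similarity assumption.

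### C. Performance Evaluation of Fast Adaptation

**Theorem 4.** *Suppose Assumptions 1 and 3 hold and $\delta$ is sufficiently small. If $\gamma\ge1$, then $\mathcal A_t(\theta^\infty)\le C\delta^2$. If $\gamma<1$, then $\mathcal A_t(\theta^\infty)\le C\,m(\delta)^2$, and the pair in Theorem 2 satisfies*
$$
\inf_\theta\max_{P_t\in\{P_+,P_-\}}\mathcal A_t(\theta)\ge c\,m(\delta)^2=c\,\delta^{2\gamma}\Lambda^{-2\gamma-3}.
$$

For $\gamma<1$, Robust FedML therefore has the best possible worst-case adaptation gap up to a constant. A platform that knows all the source data cannot choose an initialization with a better order.

The adaptation lower bounds in Theorems 1 and 4 also hold in expectation when the target uses any number of independent samples for its step. The adapted model then has mean $\phi_t(\theta)$, and Jensen's inequality applies to $F_t$.

## VI. Conclusion

For logistic regression, similarity of the clean losses does not carry over to Robust FedML. Class-wise similarity does carry over, at a rate set by the exponent (1), and this exponent also determines the error floor and the adaptation gap.

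Our results concern binary classification, small adaptation rates, and $\lambda>r^2/4$. The lower bounds on the error floor are specific to local updates with plain averaging. The upper bound in Theorem 2 uses similarity for all intercepts. Its matching example has bounded fourth moments and inputs of size $O(\Lambda)$; we have not determined the exponent for uniformly bounded inputs or for more than two classes.

## References

[1] S. Lin, G. Yang, and J. Zhang, "Real-time edge intelligence in the making: A collaborative learning framework via federated meta-learning," arXiv:2001.03229, 2020.

[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," ICML, 2017.

[3] C. Finn, A. Rajeswaran, S. Kakade, and S. Levine, "Online meta-learning," ICML, 2019.

[4] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," NeurIPS, 2020.

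[5] A. Sinha, H. Namkoong, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," ICLR, 2018.

[6] T.-A. Nguyen, T. D. Nguyen, L. T. Le, C. T. Dinh, and N. H. Tran, "On the generalization of Wasserstein robust federated learning," arXiv:2206.01432, 2022.

[7] Y. Liu, Z. Li, P. You, and A. Cherukuri, "Communication-efficient distributionally robust federated averaging with multi-source data," arXiv:2611.20060, 2026.

[8] J. Zhu, J. Yao, T. Liu, Q. Yao, J. Xu, and B. Han, "Combating exacerbated heterogeneity for robust models in federated learning," ICLR, 2023.

[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[10] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation," AISTATS, 2025.

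[11] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[12] G. Patrini, F. Nielsen, R. Nock, and M. Carioni, "Loss factorization, weakly supervised learning and label noise robustness," ICML, 2016.

[13] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, vol. 19, 1991.

[14] Z. Kabluchko, "Lee–Yang zeroes of the Curie–Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow," arXiv:2203.05533, 2022.

## Appendix A. Proof of Lemma 1

A supremum of $\mu$-strongly convex functions is $\mu$-strongly convex. The bounds on $l_\lambda$ hold because $\psi$ is 1-Lipschitz.

Since $\psi''\le1/4$, the inner problem is strongly concave for $s<4$. Its solution satisfies $x'=x-y\psi'(v)w/\lambda$, where $v=\theta\cdot z'$ and $z'=-y(x',1)$. Thus $z'=z+\psi'(v)\hat w/\lambda$ and $v=\theta\cdot z+s\psi'(v)$. The envelope theorem gives $\nabla l_\lambda=\mu\theta+pz'$. Implicit differentiation gives $p_u$ and $p_s$, so $\nabla_\theta p=p_u(z+2p\hat w/\lambda)$. The Hessian formula follows. ∎

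## Appendix B. Proof of Lemma 2

*Regularity.* We have $\mu\|\theta\|^2\le F_i(\theta)\le C(1+\|\theta\|^2)$, so $\|\phi^\circ\|\le C$. Fix $a>0$ with $r+4a<\min\{W,2\sqrt\lambda\}$. For $\lambda\ge r^2$ take $a=\min\{W-r,r\}/8$, which makes all constants below uniform in $\lambda$.

By Lemma 1 and the moment bound, the first three derivatives of $F_i$ are bounded on the ball $B(\phi^\circ,4a)$. The derivatives of $L_i$ of orders two to four are bounded everywhere, and $\|\nabla L_i(\theta)\|\le C(1+\|\theta\|)$. For small $\alpha_0\le1$, the map $\phi_i$ sends $B(\phi^\circ,3a)$ into $B(\phi^\circ,4a)$. With $J_i=I-\alpha\nabla^2L_i$,
$$
\nabla\tilde G_i=J_i\nabla F_i(\phi_i),\qquad
\nabla^2\tilde G_i=J_i\nabla^2F_i(\phi_i)J_i-\alpha\nabla^3L_i[\nabla F_i(\phi_i)].\tag{3}
$$
After decreasing $\alpha_0$, we have $\frac12I\preceq J_i\preceq I$. On $B(\phi^\circ,3a)$ we also have $\mu I\preceq\nabla^2\tilde G_i\preceq HI$ and $\|\nabla^3\tilde G_i\|\le C$. Choose $H$ so that it also bounds $\nabla^2F_i$ on $B(\phi^\circ,4a)$.

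For small $\alpha_0$, $\|\phi_i(\theta)\|\ge\|\theta\|/2-1$ for all $\theta$. Hence $\tilde G$ has minimizers, and they lie in a ball of radius $C$. The convex functions $F_i$ are uniformly bounded, and hence uniformly Lipschitz, on bounded sets. So $|\tilde G-\bar F|\le C\alpha$ on that ball, and every minimizer satisfies $\mu\|\theta^\star-\phi^\circ\|^2\le C\alpha$. For small $\alpha_0$ it lies in $B(\phi^\circ,a)$ and is therefore unique.

*Derivatives at the optimum.* Let $J=I-\alpha\nabla^2\bar L(\theta^\star)$ and $\bar\phi=\theta^\star-\alpha\nabla\bar L(\theta^\star)$. Assumption 2 gives $J_i=J+O(\delta)$ and $\phi_i=\bar\phi+O(\delta)$ at $\theta^\star$. Hence
$$
0=\nabla\tilde G(\theta^\star)=J\nabla\bar F(\bar\phi)+O(\delta).
$$
By strong convexity, $\phi_i(\theta^\star)=\phi^\circ+O(\delta)$ for all $i\in\mathcal S\cup\{t\}$. Put $g_i=\nabla\tilde G_i(\theta^\star)$ and $S_i=\nabla^2(\tilde G_i-\tilde G)(\theta^\star)$. Since $\nabla\bar F(\phi^\circ)=0$, (3) yields
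$$
g_i=J\nabla F_i(\phi^\circ)+O(\delta)=O(\varepsilon),\qquad S_i=J\nabla^2(F_i-\bar F)(\phi^\circ)J+O(\varepsilon).\tag{4}
$$

*One round.* On $B(\theta^\star,a)$, each local step is a $(1-\beta\mu)$-contraction. For small $\varepsilon_0$ it moves $\theta^\star$ by at most $\beta\mu a$, so it preserves this ball. The map $\mathcal T$ of one round is then also a $(1-\beta\mu)$-contraction of the ball. Its fixed point $\theta^\infty$ satisfies
$$
\beta\mu\|\theta^\infty-\theta^\star\|\le\|\mathcal T\theta^\star-\theta^\star\|\le2\|\theta^\infty-\theta^\star\|.
$$
Thus $\sqrt{\mathcal E}\asymp\|\theta^\infty-\theta^\star\|\asymp\|\mathcal T\theta^\star-\theta^\star\|$.

Let $A=I-\beta\nabla^2\tilde G(\theta^\star)\succeq0$. The local iterates started at $\theta^\star$ stay within $O(\varepsilon)$ of it. By Taylor's theorem, node $i$ moves in one round by
$$
-\beta\sum_{n=0}^{T_0-1}(A-\beta S_i)^ng_i+O(\varepsilon^2).
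$$
Expanding to first order in $S_i$ and using $\sum_i\omega_ig_i=0$, we obtain
$$
\mathcal T\theta^\star-\theta^\star=\beta^2\sum_{i\in\mathcal S}\omega_i\sum_{\substack{j,j'\ge0\\ j+j'\le T_0-2}}A^jS_iA^{j'}g_i+O(\varepsilon^2+\varepsilon h^2).\tag{5}
$$

*Part (i).* The bound on $\mathcal E$ follows from (4), (5) and $h\le C$. Also $\phi_t(\theta^\infty)=\phi^\circ+O(\varepsilon)$, so $\nabla F_t$ is $O(\varepsilon)$ at this point. Strong convexity gives $\mathcal A_t(\theta^\infty)\le C\varepsilon^2$.

*Part (ii).* The first claim follows from (4). The functions $\bar L$, $\bar F$ and $\tilde G$ are even in $w_2$. So $\phi^\circ$ and $\theta^\star$ have $w_2=0$, and the unit vector $e$ of that coordinate is an eigenvector of $J$ and $A$. Write $Ae=\rho e$ with $\rho\ge0$.

The vectors $g_+$ and $g_-$ are mirror images with sum zero, so they are multiples of $e$. The same holds for $\nabla F_\pm(\phi^\circ)$. Since $S_-=-S_+$, the main term of (5) equals
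$$
\beta^2\Big(\sum_{j+j'\le T_0-2}\rho^{j'}A^j\Big)S_+g_+ .
$$
The matrix in parentheses is symmetric and at least $I$. By (4),
$$
\|S_+g_+\|\ge g\,\|J\nabla^2(F_+-\bar F)(\phi^\circ)J^2e\|-C(\delta h+\varepsilon^2)\ge\tfrac18gh_\times-C(\delta h+\varepsilon^2),
$$
where we used $\partial_b\partial_{w_2}\bar F(\phi^\circ)=0$. This proves (ii).

*Part (iii).* Assume $g>0$. The minimizers $\phi_\pm^\star$ of $F_\pm$ lie within $g/(2\mu)$ of $\phi^\circ$. A gradient step of size $1/H$ from $\phi^\circ$ shows that $\min F_\pm\le F_\pm(\phi^\circ)-g^2/(2H)$. Since $\phi^\circ$ minimizes $F_++F_-$,
$$
F_+(\phi_+^\star)+F_-(\phi_+^\star)\ge\min F_++\min F_-+g^2/H .
$$
Thus $F_-(\phi_+^\star)-\min F_-\ge g^2/H$, and smoothness gives $\|\phi_+^\star-\phi_-^\star\|\ge g/H$.

Suppose $\|\phi_\pm(\theta)-\phi_\pm^\star\|\le g/(4H)$ for both signs. Then $\|\theta\|\le C$, so $\theta=\phi^\circ+O(g+\alpha)$ lies in $B(\phi^\circ,4a)$. Assumption 2 gives $\|\phi_+(\theta)-\phi_-(\theta)\|\le2\delta\le g/(4H)$. It follows that $\|\phi_+^\star-\phi_-^\star\|\le3g/(4H)$, a contradiction. By strong convexity, one of the two gaps is at least $\mu g^2/(16H^2)$. ∎

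## Appendix C. Proof of Lemma 3

Let $Q'$ be the law of $((-x_1,0),-y)$ under $Q$. Let $U$ be uniform on the two samples $((x_0,0),1)$ and $((-x_0,0),-1)$. Set
$$
P_+=qQ+qQ'+(1-2q)U .
$$
The law of $(x_1,y)$ is invariant under negation, so $\bar F(w_1,0,b)$ is even in $b$. Since $\bar F$ is also even in $w_2$, it suffices to make $\partial_{w_1}\bar F(r,0,0)$ vanish. By (2), this derivative is
$$
2\mu r+2qZ_0+(1-2q)Z_1(x_0),\qquad Z_1(x_0)=-x_0\big[\psi'(-rx_0)+p\big]+\frac{p^2r}{\lambda},
$$
where $p=p(-rx_0,r^2/\lambda)$. The term $Z_0$ is independent of $x_0$, and $|Z_0|\le2M_1^{1/4}+4/r$. Choose a rational $q\in(0,1/4]$ with $2q(2M_1^{1/4}+4/r)\le\mu r$.

Since $r/\lambda<4/r$, we have $Z_1(4/r)\le-4\psi'(-4)/r$. At $x_0=4/r$ the derivative is therefore at most $3\mu r-2\psi'(-4)/r<0$. On the other hand, $p\le\psi'(4-rx_0)$, so $Z_1(x_0)\to0$ as $x_0\to\infty$, uniformly in $\lambda$. The derivative is thus positive at some $x_0=X(r,\mu)$, and it vanishes at an intermediate value of $x_0$. ∎

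## Appendix D. Proof of Theorem 1

*Part (i).* For $s\le1$, Lemma 1 gives $|p(u,s)-\psi'(u)|+|p_u(u,s)-\psi''(u)|\le Cs$. By (2), the gradient and Hessian of $R_i-L_i$ at $\phi^\circ$ are $O(1/\lambda)$. Since $\delta=0$, we get $g,h=O(1/\lambda)$, and Lemma 2(i) applies.

Moreover, $2\nabla\bar L(\phi^\circ)=-\nabla(\bar R-\bar L)(\phi^\circ)=O(1/\lambda)$. So the minimizer of $\bar L$ lies within $O(1/\lambda)$ of $\phi^\circ$. It is fixed by $\phi_t$, and $\nabla F_t$ is $O(1/\lambda)$ there. Its adaptation gap is therefore $O(\lambda^{-2})$.

*Part (ii).* For $\eta\in(0,1]$, let $Q$ be uniform on the four samples
$$
\big((-1/r,\,x_2),\ x_2\big),\qquad \big(((1+\eta)/r,\,x_2),\ -x_2\big),\qquad x_2=\pm1 .
$$
Apply Lemma 3, with $M_1$ independent of $\eta$. By its proof, the inputs are bounded independently of $\lambda$.

Mirroring $Q$ keeps its four inputs and flips their labels. We have $\psi(u)-\psi(-u)=u$ and $\mathbb E_Q[y(x,1)]=0$, so this leaves the clean loss unchanged. Thus $L_+=L_-$, and both are even in $w_2$.

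Let $s=r^2/\lambda$ and $V(u)=p(u,s)+p(-u,s)$, an even function. By (2),
$$
\partial_{w_2}F_+(r,0,b)=\frac q4\big[V(1+\eta+b)-V(-1+b)\big].
$$
From $p_s=pp_u$ and $\psi'(u)+\psi'(-u)=1$ we get $V'(u)=s\psi'''(u)+O(s^2)$, uniformly on $[1,2]$. Since $\psi'''<0$ on this interval, $-V'\asymp1/\lambda$ there for large $\lambda$. Therefore
$$
g=\frac q4|V(1+\eta)-V(1)|\asymp\frac\eta\lambda,\qquad h_\times=\frac q4|V'(1+\eta)+V'(1)|\asymp\frac1\lambda ,
$$
with constants independent of $\eta$. Lemma 2(ii) and $h=O(1/\lambda)$ give
$$
\sqrt{\mathcal E}\ge\frac{\eta}{\lambda^2}\Big(c-C\eta-\frac C\lambda\Big).
$$
Fix $\eta$ small and take $\lambda$ large. The adaptation bound follows from Lemma 2(iii). ∎

## Appendix E. Proof of Proposition 1

(i) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For $x\in\mathbb R$ and $y\in\{1,\dots,n\}$, set
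$$
l(\theta,(x,y))=E_0(\theta)+\chi(x/X)\big(E_y(\theta)-E_0(\theta)\big)+\lambda Xx .
$$
Up to a term independent of $\theta$, this is a convex combination of $E_0$ and $E_y$, so it inherits their bounds. The remaining smoothness constants of [1, Assumption 7] are $H_{xx}=O(X^{-2})$ and $H_{\theta x},H_{x\theta}=O(X^{-1})$. For large $X$ we have $\lambda>H_{xx}+H_{\theta x}H_{x\theta}/\mu$, as [1, Theorem 4] requires.

Give node $i$ the single sample $(0,i)$, so that $L_i=E_0$. The inner problem is strongly concave and stationary at $x=X$. Hence $R_i=E_i+\lambda X^2/2$.

(ii) For $s<1$,
$$
\sup_{v\in\mathbb R}\Big\{\tfrac12(1+u+\sqrt s\,v)_+^2-\tfrac12v^2\Big\}=\frac{(1+u)_+^2}{2(1-s)}.
$$
Thus $R_i-\bar R=(L_i-\bar L)/(1-\|w\|^2/\lambda)$. The numerator vanishes at $\theta=0$, so it and its first two derivatives are $O(\delta)$ on the given set. The product rule finishes the proof. ∎

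## Appendix F. Proof of Lemma 4

We have $f_0(u)=\psi'(v)=\frac12+\frac12\tanh(v/2)$, where $u=u(v)=v-\frac s2\tanh(v/2)$. This shows that $f_0-\frac12$ is odd. Changing variables gives
$$
K_j(\xi)=\int_{\mathbb R}\psi'(v)^j\psi''(v)\,e^{\mathrm i\xi u(v)}\,dv .
$$
By conjugation, it suffices to treat $\xi\ge0$. Let $\vartheta=2\arccos\sqrt{r^2/(4\lambda)}\in(0,\pi)$. Then
$$
1+\cos\vartheta=\frac{r^2}{2\lambda},\qquad \vartheta-\sin\vartheta=\pi\Gamma_r .
$$
The integrand is holomorphic in $|\operatorname{Im}v|<\pi$. For fixed $\xi$ it is $O(e^{-|\operatorname{Re}v|})$ on $0\le\operatorname{Im}v\le\vartheta$. We may therefore move the contour to $v=\tau+\mathrm i\vartheta$, $\tau\in\mathbb R$. On this line,
$$
u(v)=\tau+\mathrm i\vartheta-\frac s2\cdot\frac{\sinh\tau+\mathrm i\sin\vartheta}{\cosh\tau+\cos\vartheta}.
$$
Since $s/2\le1+\cos\vartheta$,
$$
\operatorname{Im}u(v)\ge\pi\Gamma_r+\kappa(\tau),\qquad \kappa(\tau)=\sin\vartheta\,\frac{\cosh\tau-1}{\cosh\tau+\cos\vartheta}\ge c\min\{\tau^2,1\}.\tag{6}
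$$
Differentiating in $\xi$ inserts a factor $\mathrm iu(v)=O(1+|\tau|)$. Hence
$$
|K_j(\xi)|+|K_j'(\xi)|\le Ce^{-\pi\Gamma_r\xi}\int(1+|\tau|)e^{-|\tau|-\xi\kappa(\tau)}d\tau\le C(1+\xi)^{-1/2}e^{-\pi\Gamma_r\xi}.
$$

Now let $s=r^2/\lambda$. The first inequality in (6) is then an equality, $\operatorname{Re}u(v)=O(|\tau|^3)$ near $\tau=0$, and $\psi''(\mathrm i\vartheta)=1/s$. The range $|\tau|>1$ contributes $O(e^{-(\pi\Gamma_r+c)\xi})$. On $|\tau|\le1$, substitute $\tau=\tau'/\sqrt\xi$. Dominated convergence gives
$$
\lim_{\xi\to\infty}\sqrt\xi\,e^{\pi\Gamma_r\xi}K_0(\xi)=\frac1s\int e^{-\kappa''(0)\tau'^2/2}\,d\tau'>0.\qquad∎
$$

## Appendix G. Proof of Theorem 2

### Upper bound

Let $f_*(u)=\psi'(ku)$. Its derivative is a logistic density, with Fourier transform
$$
K_*(\xi)=\frac{\pi\xi/k}{\sinh(\pi\xi/k)}.
$$
Both $1/K_*$ and its derivative are $O(e^{\pi|\xi|/k}/(1+|\xi|))$.

*Consequences of Assumption 3.* Fix $\theta=(w,b)$ with $\|w\|\le r$, a label $y$, and a unit vector $e\in\mathbb R^{d+1}$. Let $\nu$ be the restriction of $P_i-\bar P$ to label $y$. For any $\tau\in\mathbb R$, the model $k(w,b+y\tau)$ has weight norm at most $W$, and its margin on this class is $k(\theta\cdot z-\tau)$. The last coordinate of $z$ equals the constant $-y$. Assumption 3 therefore gives
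$$
\begin{aligned}
\Big|\int f_*(\theta\cdot z-\tau)(e\cdot z)^n\,d\nu\Big|&\le\delta&&(n=0,1),\\
\Big|\int f_*'(\theta\cdot z-\tau)(e\cdot z)^n\,d\nu\Big|&\le k\delta&&(n=0,1,2).
\end{aligned}\tag{7}
$$

*Decomposition.* Take $f_j$ and $K_j$ from Lemma 4 with $s=\|w\|^2/\lambda$. Let $\chi_N$ equal $1$ for $|\xi|\le N$, equal $0$ for $|\xi|\ge N+1$, and be linear in between. For $N\ge2$, define $D_0,D_1,D_2$ by
$$
\hat D_0=\frac{\chi_1K_j}{K_*},\qquad \hat D_1=\frac{(\chi_N-\chi_1)K_j}{-\mathrm i\xi K_*},\qquad \hat D_2=\frac{(1-\chi_N)K_j}{-\mathrm i\xi}.
$$
Cauchy–Schwarz and Plancherel give $\|D\|_1\le C(\|\hat D\|_2+\|(\hat D)'\|_2)$. Thus $D_0,D_1,D_1'$ are integrable and $\|D_0\|_1\le C$. We claim that
$$
f_j=f_**D_0+f_*'*D_1+D_2,\qquad f_j'=f_*'*(D_0+D_1')+D_2'.\tag{8}
$$
The second identity follows by taking Fourier transforms. The first follows because its two sides have the same derivative and tend to $0$ at $-\infty$.

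Evaluate (8) at $\theta\cdot z+s/2$, integrate against $(e\cdot z)^nd\nu$, and use (7), Fubini's theorem and the moment bound. With $p=p(\theta\cdot z,s)$, this gives
$$
\begin{aligned}
\Big|\int p^{j+1}(e\cdot z)^n\,d\nu\Big|&\le C\big(\delta+\delta\|D_1\|_1+\|D_2\|_\infty\big)&&(n=0,1),\\
\Big|\int p^jp_u\,(e\cdot z)^n\,d\nu\Big|&\le C\big(\delta+\delta\|D_1'\|_1+\|D_2'\|_\infty\big)&&(n=0,1,2).
\end{aligned}\tag{9}
$$
By (2), $e\cdot\nabla(R_i-\bar R)$ is a sum of bounded multiples of integrals of the first kind, over the two labels. Likewise, $e^\top\nabla^2(R_i-\bar R)e$ is such a sum of integrals of both kinds.

*Choice of cutoff.* By Lemma 4, $\hat D_1$ and its derivative are $O(|\xi|^{-5/2}e^{\pi(1-\gamma)|\xi|/k})$ on their support $1\le|\xi|\le N+1$. Also,
$$
\|D_2\|_\infty\le CN^{-3/2}e^{-\pi\Gamma_rN},\qquad \|D_2'\|_\infty\le CN^{-1/2}e^{-\pi\Gamma_rN}.
$$
If $\gamma\ge1$, then $\|D_1\|_1+\|D_1'\|_1\le C$ for all $N$. Letting $N\to\infty$ in (9) proves the bound $C\delta$.

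If $\gamma<1$, then
$$
\|D_1\|_1\le CN^{-5/2}e^{\pi(1-\gamma)N/k},\qquad \|D_1'\|_1\le CN^{-3/2}e^{\pi(1-\gamma)N/k}.
$$
Let $N$ be the larger solution of $Ne^{-\pi N/k}=\delta$. Then
$$
N\asymp\Lambda,\qquad N^{-3/2}e^{-\pi\Gamma_rN}\asymp m(\delta).\tag{10}
$$
The two right-hand sides of (9) are now $O(m(\delta))$ and $O(\Lambda m(\delta))$. This proves (i).

### Lower bound

*Construction.* Let $N$ be the larger solution of $C_1Ne^{-\pi N/k}=\delta$, where the constant $C_1$ is chosen below. Relation (10) still holds. Put $n=4\lceil N^2\rceil$, $s=r^2/\lambda$ and $b_0=\pi/(8N)$. For independent uniform signs $\zeta_1,\dots,\zeta_n$, define
$$
Y=\frac\pi{2N}\sum_{j=1}^n\zeta_j,\qquad x_1=\frac{Y+b_0-s/2}{r},\qquad x_2=\prod_{j=1}^n\zeta_j,\qquad y=-1 .
$$
Let $Q$ be the law of this sample. Its fourth moment is bounded independently of $N$, so Lemma 3 gives a mirror pair satisfying Assumption 1, with $q$ independent of $N$. The two nodes have the same data in class $+1$.

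Since $4$ divides $n$,
$$
\Phi(\xi):=\mathbb E\big[x_2e^{\mathrm i\xi Y}\big]=\sin^n\Big(\frac{\pi\xi}{2N}\Big).
$$
For complex $\xi$ with $|\operatorname{Im}\xi|\le1$,
$$
\Big|\sin\frac{\pi\xi}{2N}\Big|^2=1-\cos^2\frac{\pi\operatorname{Re}\xi}{2N}+\sinh^2\frac{\pi\operatorname{Im}\xi}{2N}\le1-\frac{(N-|\operatorname{Re}\xi|)_+^2}{N^2}+\frac C{N^2}.
$$
We have $4N^2\le n\le8N^2$. Cauchy's estimate on unit discs therefore gives, for real $\xi$,
$$
|\Phi^{(j)}(\xi)|\le C\exp\big(-(N-1-|\xi|)_+^2\big),\qquad j=0,1,2.\tag{11}
$$

*The clean losses are similar.* For class $-1$,
$$
(L_+^{-1}-\bar L^{-1})(\theta)=\frac q2\,\mathbb E_Q\big[x_2\{\psi(w_1x_1+w_2+b)-\psi(w_1x_1-w_2+b)\}\big].
$$
Let $|w_1|\le W$ and $k'=w_1/r$, so that $|k'|\le k$. Each Hessian entry is a sum of bounded multiples of terms $\mathbb E[x_2Y^j\psi''(k'Y+b')]$ with $j\le2$ and $b'\in\mathbb R$. By Fourier inversion and (11), each such term is at most
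$$
C\int\frac{\pi\xi}{\sinh\pi\xi}\,|\Phi^{(j)}(k'\xi)|\,d\xi\le C\int(1+|\xi|)\,e^{-\pi|\xi|-(N-1-k|\xi|)_+^2}\,d\xi\le CNe^{-\pi N/k}
$$
in absolute value. The gradient vanishes at $w_1=0$, because $\mathbb E x_2=\mathbb E[x_1x_2]=0$. Integrating in $w_1$ bounds it by $W$ times the Hessian bound. These constants do not depend on $C_1$, so Assumption 3 holds once $C_1$ is large enough.

*The robust losses are less similar.* Let $Z(b)=\mathbb E[x_2f_0(Y+b)]$. On the plane $w_2=0$ we have $\partial_{w_2}\bar R=0$, and (2) gives
$$
\partial_{w_2}(R_+-\bar R)(r,0,b)=qZ(b_0+b).
$$
Negating all the signs preserves $x_2$ and negates $Y$. Since $f_0-\frac12$ is odd and $\mathbb Ex_2=0$, it follows that $Z(0)=0$. Fourier inversion gives
$$
Z'(b)=\frac1\pi\int_0^\infty K_0(\xi)\Phi(\xi)\cos(\xi b)\,d\xi .
$$
Let $0\le b\le b_0$. On $[\xi_0,4N]$ the integrand is nonnegative. On $[N,N+1]$ we have $\Phi(\xi)\ge\cos^n(\pi/(2N))\ge c$ and $\cos(\xi b)\ge1/2$, so Lemma 4 bounds the integrand below by $cN^{-1/2}e^{-\pi\Gamma_rN}$. The interval $[0,\xi_0]$ contributes $O(e^{-(N-1-\xi_0)^2})$ by (11), and $[4N,\infty)$ contributes $O(e^{-4\pi\Gamma_rN})$ by Lemma 4. For small $\delta$ we conclude that
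$$
Z'(b)\ge cN^{-1/2}e^{-\pi\Gamma_rN}\qquad(0\le b\le b_0).
$$
Integrating from $0$ gives $Z(b_0)\ge cN^{-3/2}e^{-\pi\Gamma_rN}$. By (10), $Z(b_0)\ge c\,m(\delta)$ and $Z'(b_0)\ge c\Lambda\,m(\delta)$. This proves (ii). ∎

## Appendix H. Proofs of Theorems 3 and 4

If $\gamma\ge1$, Theorem 2(i) gives $g,h=O(\delta)$. If $\gamma<1$, write $m=m(\delta)$, so that $\delta=o(m)$. Theorem 2(i) then gives $\varepsilon=O(m)$ and $h=O(\Lambda m)$. In both cases, the upper bounds follow from Lemma 2(i).

For the pair in Theorem 2(ii), the clean losses contribute at most $\delta$ to $g$ and $h_\times$. Hence $g\ge cm$ and $h_\times\ge c\Lambda m$. For small $\delta$, Lemma 2(ii) yields
$$
\sqrt{\mathcal E}\ge c\Lambda m^2-C\big(\delta\Lambda m+m^2+\Lambda^2m^3\big)\ge\frac c2\Lambda m^2 .
$$
Since $\Lambda^2m^4=\delta^{4\gamma}\Lambda^{-4\gamma-4}$, this proves Theorem 3. Finally, $\delta\le g/(8H)$ for small $\delta$, so Lemma 2(iii) gives the lower bound in Theorem 4. ∎
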